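# Regression-Based Variance Reduction for Log-Concave Finite-Sum Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Zou, Xu and Gu (2018a) proved that SVRG-LD$^+$ samples a strongly log-concave finite sum with $\widetilde O(n+\kappa^{3/2}n^{1/2}d^{1/2}/\epsilon)$ component gradients. Here $n$ is the sample size, $d$ the dimension, $\kappa$ the condition number and $\epsilon$ the accuracy. Later work lowered this to $\widetilde O(n+\kappa\sqrt{nd})$. We give a sampler with gradient complexity
$$d^{o(1)}\cdot\widetilde O\big(n+\kappa^{2/3}n^{1/3}(n+d)^{1/3}\big)$$
in both 2-Wasserstein and total variation distance, where the dependence on $1/\epsilon$ is polylogarithmic. For $d\le n$ this equals $d^{o(1)}\widetilde O(n+(n\kappa)^{2/3})$, which contains no fixed power of the dimension. The components may be nonconvex. No warm start, Lipschitz Hessian or variance bound is required.

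## 1 INTRODUCTION

Gradient-based Markov chain Monte Carlo is a standard way to sample a posterior $\pi\propto e^{-f}$ on $\mathbb R^d$. Its prototype is the Langevin diffusion $\mathrm dX_t=-\nabla f(X_t)\mathrm dt+\sqrt2\,\mathrm dB_t$. With $n$ observations the potential is an average,
$$f(x)=\frac1n\sum_{i=1}^nf_i(x).\tag{1.1}$$
The natural cost is then the *gradient complexity*, that is, the number of evaluations of individual gradients $\nabla f_i$. We study the case in which each $f_i$ is $M$-smooth and $f$ is $\mu$-strongly convex, and we put $\kappa=M/\mu$.

Stochastic gradient Langevin dynamics (Welling & Teh, 2011) has cheap but noisy steps. Dubey et al. (2016) and Chatterji et al. (2018) reduced the noise by subtracting the component gradient at a periodically updated snapshot. Zou et al. (2018a) sharpened this analysis and allowed the snapshot gradient to be subsampled. These bounds are polynomial in $1/\epsilon$. Lee et al. (2021) and Chen et al. (2026a) obtained polylogarithmic dependence, and their results combine to give $\widetilde O(n+\kappa\sqrt{nd})$.

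In all of these bounds a power of $d$ multiplies a power of $n$. The reason is that an iterate whose coordinates are at distance $\sqrt\eta$ from the snapshot produces gradient noise of total variance up to $M^2\eta d$. All of this variance can lie in one direction, as it does when $f_i(x)=a_i\|x\|^2/2$.

We show that such large directions of the noise can be predicted. Near equilibrium, they are linear functions of the same component's gradients at a few independent nearby points. After regressing them out, the variance in every direction is about $M^2\eta(1+d/n)$. We then build a Hamiltonian sampler whose speed depends on this directional variance.

### 1.1 OUR CONTRIBUTIONS

- We prove the gradient complexity stated in the abstract, from a cold start, under only the first two of the four assumptions of Zou et al. (2018a). Up to $d^{o(1)}$ and logarithms, the number of data passes falls from $1+\kappa\sqrt{d/n}$ to $1+(\kappa\sqrt{n+d}/n)^{2/3}$.
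- We bound the operator norm of a random matrix whose columns are Lipschitz functions of one common Gaussian vector (Lemma 4.2). This bound justifies the regression.
- We construct dynamics in which the snapshots are conserved linear functions of the state (Lemma 4.1). Updating them therefore does not disturb the invariant law.

**Table 1:** Gradient complexities, omitting logarithms. The first two rows are in their authors' normalization, and $d\sigma^2$ bounds the gradient variance.

| Method | Gradient complexity | Additional requirement |
|---|---|---|
| SVRG-LD$^+$ (Zou et al., 2018a) | $(n+\kappa^{3/2}\sqrt{nd}/\epsilon)\wedge\kappa^2d\sigma^2/\epsilon^2$ | Lipschitz Hessian, bounded variance |
| SVR-HMC (Zou et al., 2018b) | $n+\kappa^2d^{1/2}/\epsilon+\kappa^{4/3}n^{2/3}d^{1/3}/\epsilon^{2/3}$ | none |
| Lee et al. (2021) | $n+\kappa(\sqrt{nd}+d)$ | function values |
| Chen et al. (2026a) | $n+\kappa(\sqrt{nd}+n^{2/3}d^{1/3})$ | none |
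| Chen et al. (2026b), full gradients | $n\kappa^{2/3}d^{1/3}$ | none |
| Chen et al. (2026c), full gradients | $n\kappa^{1/2}d^{1/4}$ | warm start |
| **This paper** | $d^{o(1)}\big(n+\kappa^{2/3}n^{1/3}(n+d)^{1/3}\big)$ | none |

### 1.2 ADDITIONAL RELATED WORK

Our mechanism for acceleration comes from Lu (2026) and Mitra et al. (2026), who derive entropy decay by differentiating a Wasserstein functional. The triangular integration time is that of Mitra et al. Lemma 4.6 adapts their differential inequality, and we prove it in full because our laws need not be smooth.

The localized target $\pi^y$ below is the restricted Gaussian oracle of Lee et al. (2021). Harmonic motion around a frozen auxiliary point appears in Chen et al. (2026c). Nested snapshots were used in optimization by Zhou et al. (2018).

Offsetting gradient noise by friction goes back to Chen et al. (2014). Our correction step is a variant of exact subsampling in piecewise deterministic samplers (Bouchard-Côté et al., 2018; Bierkens et al., 2019). Following trace powers along a Gaussian martingale, as we do in Lemma 4.2, is a technique from stochastic localization (Eldan, 2013).

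With full gradients and $\kappa=2$, OpenAI (2026) reaches constant accuracy in $d^{o(1)}$ queries. We do not use that result.

### 1.3 NOTATION

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\mathbb E_i$ averages over $i\in[n]$. For vectors $(g_i)_{i\le n}$, $[g_i]$ is the matrix with columns $g_i/\sqrt n$. The map $\mathrm{clip}_D$ projects onto the centered ball of radius $D$, and $\gamma$ is the standard normal density on $\mathbb R$. Inside $\mathcal W_2$, $\mathrm{KL}$ and $\mathrm{TV}$, a random variable stands for its law. The letter $C$ denotes absolute constants.

## 2 ALGORITHM

Rescale space so that $M=1$ and $\mu=1/\kappa$. Given a starting point $x_0$ and a large absolute constant $C_0$, set
$$\iota=\Big\lceil C_0\log\frac{nd\kappa(2+\|\nabla f(x_0)\|)}{\epsilon}\Big\rceil,\qquad B=14\min_{k\in\{2,3,\dots\}}d^{5/k}k^{2k},\qquad \eta=\kappa\wedge\Big(\frac{n^4}{\kappa(n+d)^2}\Big)^{1/3}.\tag{2.1}$$
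The other parameters are
$$J=1+\lceil\log_4n\rceil,\qquad\theta=(J+1)^{-1/2},\qquad\nu^2=9\eta(1+d/n),\qquad\Lambda^2=12B\iota,$$
$$m=\lceil\Lambda^2\iota^2\rceil,\qquad\Theta=8\Lambda^2\nu^2,\qquad R=\iota^4\Lambda^2n/\sqrt\eta.$$

The sampler is made of *rounds*. A round targets $\pi_F\propto e^{-F}$ for an $\alpha$-strongly convex $F$, and runs in one of two modes.

- In *global* mode, $F=f$ and $\alpha=\mu$.
- In *local* mode with center $y$, $F=f+\|\cdot-y\|^2/(2\eta)$ and $\alpha=1/\eta\ge\mu$. We denote this target by $\pi^y$.

**Dynamics and snapshots.** The state is $(x,P)$, where $P=(p,(\rho_\ell,w_\ell,z_\ell)_{\ell\le J})$ consists of $3J+1$ vectors in $\mathbb R^d$. Its equilibrium law is $\Pi=\pi_F\otimes N(0,I)$. For $b\in\mathbb R^{3J+1}$, let $b\cdot P$ be the corresponding linear combination of these vectors. The velocity is $v=a\cdot P:=\theta(p+\sum_\ell w_\ell)$, so $\|a\|=1$. Between velocity updates, the state follows the linear flow
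$$\dot x=v,\qquad\dot p=0,\qquad\dot\rho_\ell=\frac{w_\ell}{h_\ell},\qquad\dot w_\ell=-\frac{\rho_\ell}{h_\ell}+\omega_\ell(t)z_\ell,\qquad\dot z_\ell=-\omega_\ell(t)w_\ell.\tag{2.2}$$
Here $h_\ell=2^{1-\ell}h_1$. We fix $h_1$ by requiring $\Gamma_{11}=\eta$, where
$$\Gamma_{k\ell}=\frac{16h_\ell^2}{\theta^2}\mathbb 1(k=\ell)+\theta^2\sum_{k\vee\ell<j\le J}h_j^2.$$

Divide time into level-$\ell$ *windows* of length $h_\ell/20$, and call the level-1 windows *epochs*. Lemma 4.1 provides deterministic functions $\omega_\ell(t)$ and $b_\ell(t)$ for which the *snapshot*
$$y_\ell=x-b_\ell(t)\cdot P$$
stays constant in each level-$\ell$ window. Put $y_{J+1}=x$ and $b_{J+1}=0$. In global mode, the center of an epoch is $y=y_1$. Updating $v$ always means changing $P$ in the direction $a$ only.

**Features.** Under $\Pi$, the vector $(x-y_\ell)_{\ell\le J}$ has law $N(0,\Gamma\otimes I)$ and is independent of $x$. A *template* of a point $x'$ is a draw of $(y_\ell)_{\ell\le J}$ from its Gaussian conditional law under $\Pi$. In local mode we condition on $x=x'$, and in global mode on $(x,y_1)=(x',y)$.

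For $2\le\ell\le J+1$ define
$$g_{\ell i}=\nabla f_i(y_\ell)-\nabla f_i(y_{\ell-1}),\qquad\bar g_{\ell i}=\mathrm{clip}_{D_\ell}(g_{\ell i}),\qquad D_\ell=2^{5-\ell}\sqrt{\eta d\iota}.$$
Each epoch uses *reference points* $\mathbf x=(x^1,\dots,x^m)$ and draws an independent template of each. For $2\le\ell\le J$, let $\bar g^{\,j}_{\ell i}$ be $\bar g_{\ell i}$ evaluated on the $j$-th template. The features of component $i$ are
$$\varphi_{\ell i}=m^{-1/2}(\bar g^{\,1}_{\ell i},\dots,\bar g^{\,m}_{\ell i})\in\mathbb R^{md}.$$

**Regression.** At the start of a level-$\ell$ window, $2\le\ell\le J$, draw a *pilot* of $\lceil\iota^2(1+D_\ell^2/\nu^2)\rceil$ independent uniform indices. With $\zeta_i=(\bar g_{\ell i},\varphi_{\ell i})$, let $\widehat\Sigma$ be the pilot average of $\zeta_i\zeta_i^\top+\nu^2I$. Put $\widehat\Sigma(\mathsf C)=[I,-\mathsf C]\,\widehat\Sigma\,[I,-\mathsf C]^\top$.

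Let $\mathsf C_\ell$ be the solution of least Frobenius norm of the convex problem
$$\min_{\|\mathsf C\|\le\Lambda}\operatorname{tr}\big(\widehat\Sigma(\mathsf C)-\Theta I\big)_+.$$
Let $\mathsf Q_\ell$ project onto the eigenspaces of $\widehat\Sigma(\mathsf C_\ell)$ with eigenvalue above $2\Theta$. At level $J+1$, take $\mathsf C_\ell$, $\mathsf Q_\ell$ and $\varphi_{\ell i}$ to be zero. Define
$$u_{\ell i}=(I-\mathsf Q_\ell)(\bar g_{\ell i}-\mathsf C_\ell\varphi_{\ell i}),\qquad e_{\ell i}=\mathsf Q_\ell(\bar g_{\ell i}-\mathsf C_\ell\varphi_{\ell i})+g_{\ell i}-\bar g_{\ell i},$$
$$u_i=\sum_\ell u_{\ell i},\qquad e_i=\sum_\ell e_{\ell i},\qquad c=\nabla(F-f)(x)+\nabla f(y_1)+\sum_\ell\mathsf C_\ell\,\mathbb E_i\varphi_{\ell i}.$$
The differences $g_{\ell i}$ telescope, so
$$c+\mathbb E_i[u_i+e_i]=\nabla F(x).\tag{2.3}$$

The three parts play different roles. The vector $c$ requires no new gradients. The part $u_i$ has small variance in each direction, and we correct for its noise. The part $e_i$ is left uncorrected, and it vanishes as the chain approaches equilibrium.

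**Correction.** For $\lambda>0$, let $\psi_\lambda(s)=-\mathrm{clip}_{1/2}(\lambda s)$. Let $\mathsf T_\lambda$ be the increasing map that pushes $\gamma$ to $(1+\psi_\lambda)\gamma$. The step size is $\delta=h_J/(20\lceil e^\iota\rceil)$, and the horizon is $\tau=10/(\theta\sqrt\alpha)$.

> **Algorithm 1 (one round).** Input: $x$, and in local mode also $y$ and $\mathbf x$.
>
> Draw $P\sim N(0,I)$, and draw $t_*\in[0,\tau]$ with density $2(\tau-t)/\tau^2$. For $t=0,\delta,2\delta,\dots<t_*$:
>
> 1. If an epoch starts, compute $\nabla f(y_1)$ and, in global mode, set $\mathbf x=\mathrm{Ref}(y_1)$. Then draw the epoch's templates and compute its features.
> 2. Run the regression at every level whose window starts. Draw $i\in[n]$ uniformly.
> 3. If $u_i\ne0$, put $\lambda=\|u_i\|/R$ and $s=\langle v,u_i\rangle/\|u_i\|$. Replace the coordinate $s$ by $\mathsf T_\lambda(s)$ with probability $R\delta$, or by a fresh $N(0,1)$ variable with probability $16\lambda^2R\delta$. Otherwise keep it.
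> 4. Subtract $\delta c$ from $v$. Independently, with probability $R\delta$, also subtract $e_i/R$.
> 5. Follow (2.2) for time $\delta\wedge(t_*-t)$.
>
> Return $x$.

We will see that $16\lambda^2\le1$. By tossing the coins first, we need to evaluate $u_i$ and $e_i$ only with probability at most $3R\delta$ per step. The small step size therefore costs no extra gradients.

> **Algorithm 2 (the sampler).**
>
> *Subroutine $\mathrm{Ref}(y)$.* Draw $\mathbf x_0$ from $N(y,\eta I)^{\otimes m}$. For $j=1,\dots,\iota$, let $\mathbf x_j$ collect the outputs of $m$ independent chains. Each chain starts from $N(y,\eta I)$ and runs $5\iota$ local rounds with center $y$ and reference points $\mathbf x_{j-1}$. Return $\mathbf x_\iota$.
>
> *Main loop.* Start from $N(x_0,I)$ and run $5\iota$ global rounds. Output the projection $\widehat x$ of the result onto the ball of radius $\kappa\|\nabla f(x_0)\|+3\sqrt{\kappa d\iota}$ around $x_0$.

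## 3 MAIN THEORY

We state the results in the original scaling.

**Assumption 3.1 (Smoothness).** Every $\nabla f_i$ is $M$-Lipschitz.

**Assumption 3.2 (Strong convexity).** The average $f$ is $\mu$-strongly convex.

**Theorem 3.3.** Under Assumptions 3.1 and 3.2, for every $x_0\in\mathbb R^d$ and $\epsilon\in(0,1/2)$, the output of Algorithm 2 satisfies
$$\sqrt\mu\,\mathcal W_2(\widehat x,\pi)\le\epsilon\qquad\text{and}\qquad\mathrm{TV}(\widehat x,\pi)\le\epsilon.$$
The expected number of component gradient evaluations is at most
$$B^3\iota^{C}\big(n+\kappa^{2/3}n^{1/3}(n+d)^{1/3}\big).\tag{3.1}$$
Here $B=\exp(O(\sqrt{\log d\,\log\log d}))=d^{o(1)}$ and $\iota=O\big(\log(nd\kappa(2+\|\nabla f(x_0)\|/\sqrt M)/\epsilon)\big)$.

When there are at least as many observations as parameters, the bound simplifies.

**Corollary 3.4.** If $d\le n$, the gradient complexity is $d^{o(1)}\widetilde O(n+(n\kappa)^{2/3})$. If also $\kappa\le\sqrt n$, then $d^{o(1)}\widetilde O(1)$ data passes suffice.

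**Remark 3.5.** Since $n+d\le2nd$, the bound (3.1) never exceeds $n+\kappa\sqrt{nd}$ by more than $d^{o(1)}$ and logarithms. The gain is polynomial in a wide range. For $d=n$ and $\kappa=\sqrt n$, it gives $n^{1+o(1)}$, while the best earlier entry of Table 1 gives $n^{3/2}$. For $d=\kappa=n$, it gives $n^{4/3+o(1)}$, against $n^2$ for the earlier finite-sum methods and $n^{7/4}$ for the full-gradient ones.

**Remark 3.6.** Theorem 3.3 improves the variance-reduced branch of the bound of Zou et al. (2018a). Their branch without $n$ needs bounded variance, and we do not improve it. Full-gradient methods can also be preferable when $\kappa>n^4/(n+d)^2$, or when $\kappa$ exceeds a large power of $d$. As in the works cited, we count gradient evaluations and not arithmetic.

## 4 PROOF OF THE MAIN THEORY

We return to $M=1$. The symbol $\varrho$ denotes a quantity bounded by $C(nd\kappa\iota)^Ce^{-\iota}$, and it may change from line to line. Both $\eta$ and $1/\eta$ are polynomially bounded, so $R\delta\le\varrho$ and $\delta\le\varrho$.

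The definition of $\eta$ gives $\eta^{3/2}(n+d)\le n^2\sqrt\mu$. Since $\mu\eta\le1$, it also gives $\eta\sqrt d\le n$. Moreover $J+1\le\iota$ and $\|u_i\|\le2\Lambda\sum_\ell D_\ell\le32\Lambda\sqrt{\eta d\iota}$. Hence, in both modes,
$$\frac{\|u_i\|}R\le\frac1{4\sqrt\iota},\qquad\frac{J^2\Lambda^2\eta\tau}R\le\frac{J^2\Theta\tau}R\le\frac C\iota.\tag{4.1}$$

We use the following standard facts (Villani, 2003; Tropp, 2012; Bakry et al., 2014).

- **(F1)** If $\pi'$ is $\alpha$-strongly log-concave, then $\frac\alpha2\mathcal W_2^2(\sigma,\pi')\le\mathrm{KL}(\sigma\|\pi')\le\frac1{2\alpha}\mathbb E_\sigma\|\nabla\log(\sigma/\pi')\|^2$. By Caffarelli's theorem, $\pi'$ is an $\alpha^{-1/2}$-Lipschitz image of $N(0,I)$. A 1-Lipschitz function of $N(0,I)$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- **(F2)** For every function $g$, $\mathbb E_\sigma g\le\mathrm{KL}(\sigma\|\pi')+\log\mathbb E_{\pi'}e^g$.
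- **(F3)** Take $k$ i.i.d. $N\times N$ matrices with $0\preceq Y_j\preceq lI$ and $\frac34I\preceq\mathbb EY_j\preceq I$. Their average lies between $I/2$ and $2I$, except with probability $2Ne^{-k/(Cl)}$.
- **(F4)** The optimal map between densities $\sigma,\pi'$ with finite second moments is $\nabla\phi$ for a convex $\phi$. At $\sigma$-almost every point, $\phi$ has a second-order Taylor expansion and $\sigma=\pi'(\nabla\phi)\det\nabla^2\phi$.

Suppose that $\pi'$ is the law of $\Xi(Z)$ with $Z\sim N(0,I)$, and that $g\circ\Xi$ is $l$-Lipschitz. Lift $\sigma$ to the Gaussian space with the same density ratio and apply (F1). This gives
$$\mathbb E_\sigma g^2\le2\,\mathbb E_{\pi'}g^2+4l^2\,\mathrm{KL}(\sigma\|\pi').\tag{4.2}$$

We now state six lemmas, which are proved in Appendix A.

**Lemma 4.1.** There are deterministic $\omega_\ell(t)$ and $b_\ell(t)$, continuous on each level-$\ell$ window, such that
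$$|\omega_\ell|\le1/h_\ell,\qquad\langle a,b_\ell\rangle=0,\qquad\langle b_k,b_\ell\rangle=\Gamma_{k\ell}.$$
Within a level-$\ell$ window, $y_\ell$ is unchanged by (2.2) and by updates of $v$. Also $\|b_\ell\|\le2^{1-\ell}\sqrt\eta$.

**Lemma 4.2.** Let $X:\mathbb R^N\to\mathbb R^{d\times n}$ be bounded and 1-Lipschitz in Frobenius norm, and let $Z\sim N(0,I_N)$. Suppose that $\sum_l\partial_lX\,\partial_lX^\top\preceq I$ almost everywhere and that $\mathbb E[X(Z)^\top X(Z)]\preceq I$. Then $\mathbb E\|X(Z)\|^2\le B$.

For $2\le\ell\le J$, put $G_\ell=[\bar g_{\ell i}]$ and $\Phi_\ell=[\varphi_{\ell i}]$. We measure the part of the noise that the features miss by
$$\mathcal E_\ell=\min\big\{\|G_\ell-\mathsf C\Phi_\ell-Y\|_F:\ \|\mathsf C\|\le\Lambda,\ \|Y\|\le\Lambda\nu\big\}.$$
Its equilibrium value is $\Delta(y,\mathbf x)=\sum_{\ell=2}^J\mathbb E\,\mathcal E_\ell^2$. In this expectation, $\Phi_\ell$ comes from templates of $\mathbf x$, and $G_\ell$ comes from an independent template of a point drawn from $\pi^y$.

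**Lemma 4.3.** Fix $y$ and a mode. A template of a draw from $\pi^y$ can be written as a function of a standard Gaussian vector so that every $\bar g_{\ell i}$, $2\le\ell\le J$, is $3\sqrt\eta$-Lipschitz in that vector. For any random reference points $\mathbf x$,
$$\mathbb E\Delta(y,\mathbf x)\le\frac{8J\Lambda^2}m\,\mathcal W_2^2\big(\mathbf x,(\pi^y)^{\otimes m}\big)+\varrho.$$

Call a pilot *good* if $\Sigma/2\preceq\widehat\Sigma\preceq2\Sigma$, where $\Sigma=\mathbb E_i\zeta_i\zeta_i^\top+\nu^2I$.

**Lemma 4.4.** Given any snapshots and templates, a pilot is good with probability at least $1-\varrho$. If all current pilots are good, then
$$\mathbb E_iu_iu_i^\top\preceq4J^2\Theta I,\qquad\mathbb E_i\|e_i\|^2\le32J\sum_{\ell=2}^J\mathcal E_\ell^2+2J\sum_{\ell=2}^{J+1}\big(\|y_\ell-y_{\ell-1}\|-D_\ell\big)_+^2.$$

**Lemma 4.5.** Fix $0<\lambda\le1/(4\sqrt\iota)$ and put $\beta=R\delta$. Let $s$ be a random variable with $\mathcal D=\mathrm{KL}(s\|\gamma)<\infty$, and let $s'$ be the result of step 3 of Algorithm 1. Then
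$$\mathrm{KL}(s'\|\gamma)\le\mathcal D-\beta\lambda\,\mathbb Es-8\beta\lambda^2\mathcal D+C\beta(e^{-\iota}+\beta).$$
Moreover $\mathbb E[s'-s]=-\beta\lambda(1-\vartheta)$ with $|\vartheta|\le C(\lambda\sqrt{\mathcal D}+e^{-\iota})$.

**Lemma 4.6.** Let $\pi_U\propto e^{-U}$, where $U$ is strongly convex with Lipschitz gradient. On $[t_1,t_2]$, let the random vector $(X_t,V_t,Z_t)$ solve a linear ODE with continuous deterministic coefficients, in which $\dot X=V$. Assume that its KL divergence from $\pi_U\otimes N(0,I)$ is finite. Let $Y_t\sim\pi_U$ be the optimal transport image of $X_t$, and put
$$\xi=X-Y,\qquad W=\tfrac12\mathbb E\|\xi\|^2,\qquad\mathcal I=\mathbb E\langle\xi,V\rangle.$$
Then $W(t_2)-W(t_1)=\int_{t_1}^{t_2}\mathcal I\,\mathrm dt$, and
$$\mathcal I(t_2)-\mathcal I(t_1)\le\int_{t_1}^{t_2}\Big(\mathbb E\langle\xi,\ddot X\rangle+\mathbb E[U(X)-U(Y)]+2H_{V|X}-H_X\Big)\mathrm dt.$$
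Here $H_X=\mathrm{KL}(X\|\pi_U)$, and $H_{V|X}$ is the mean conditional divergence of $V$ given $X$ from $N(0,I)$.

We first analyze the *ideal* algorithm, in which each pilot is drawn conditionally on being good. The full run has polynomially many pilots. By Lemma 4.4, the ideal and actual outputs are therefore within total variation $\varrho$.

The *memory* of a round consists of the current reference points, templates and pilots. Extend $\Pi$ to the memory by drawing it from the algorithm's own conditional laws, given the snapshots $y_\ell=x-b_\ell(t)\cdot P$. Consider the round run up to time $\tau$. Let $H(t)$ be the KL divergence of the state and memory at time $t$ from this extension of $\Pi$.

**Proposition 4.7.** Let the input of an ideal round satisfy $\mathrm{KL}(x\|\pi_F)=H_0<\infty$. Suppose that $\mathbb E\Delta(y,\mathbf x)\le\Delta_0+\varrho(1+H)$ at every step. Then the output $x'$ satisfies
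$$\mathrm{KL}(x'\|\pi_F)\le0.8H_0+CJ\tau\Delta_0/R+\varrho.$$

*Proof.* Write "poly" for a factor of at most $C(nd\kappa\iota)^C$. By (F1),
$$\mathbb E\|P\|^2+\mathbb E\|\nabla F(x)\|^2\le\text{poly}\cdot(1+H).$$
Also $\|c\|+\|e_i\|\le\|\nabla F(x)\|+\text{poly}\cdot(1+\|P\|)$. Every term of order $\delta^2$ below is therefore at most $\delta\varrho(1+H)$.

*Step 1: the uncorrected noise.* Condition on the center, the reference points and the templates. Under the extended $\Pi$, the snapshots are then a template of a draw from $\pi^y$. By Lemma 4.3, $\mathcal E_\ell$ is $3\sqrt\eta$-Lipschitz in the underlying Gaussian vector. Now (4.2) and the chain rule give
$$\sum_\ell\mathbb E\,\mathcal E_\ell^2\le2\,\mathbb E\Delta+36J\eta H.$$

Next, $y_\ell-y_{\ell-1}=(b_{\ell-1}-b_\ell)\cdot P$ and $\|b_{\ell-1}-b_\ell\|\le2^{3-\ell}\sqrt\eta$. Gaussian concentration and (4.2) give
$$\mathbb E(\|y_\ell-y_{\ell-1}\|-D_\ell)_+^2\le16\eta H+\varrho.$$
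Lemma 4.4 then yields
$$\mathbb E\|e_i\|^2\le CJ^2\eta H+CJ\Delta_0+\varrho(1+H).\tag{4.3}$$

*Step 2: the entropy balance.* When a window ends, all finer windows end too. The memory that is retained depends only on snapshots that are retained. Discarding the rest cannot increase $H$. Drawing new memory leaves $H$ unchanged, because both measures use the same conditional law. The same applies to drawing and discarding $i$ and the coins.

Under the extended $\Pi$, $v$ is standard Gaussian and independent of $x$, the part of $P$ orthogonal to $a$, the memory and $i$. This is because $\langle a,b_\ell\rangle=0$. The vectors $c,u_i,e_i$ are functions of these other variables.

Let $\mathcal D$ be the conditional divergence of $s$ from $\gamma$, given all remaining coordinates, and put $\mathsf D=R\,\mathbb E[\lambda^2\mathcal D]$. The three moves of a step change $H$ as follows.

- By Lemma 4.5 and the chain rule, the correction changes $H$ by at most $-\delta\,\mathbb E\langle u_i,v\rangle-8\delta\mathsf D+\delta\varrho$.
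- A shift $v\mapsto v-g$, where $g$ does not depend on $v$, changes $H$ by $\mathbb E[-\langle g,v\rangle+\|g\|^2/2]$. So step 4 contributes at most $-\delta\,\mathbb E\langle c+e_i,v\rangle+\frac\delta{2R}\mathbb E\|e_i\|^2+\delta\varrho(1+H)$.
- The flow preserves volume, $\|P\|$ and the snapshots. It changes $H$ by the increment of $\mathbb EF(x)$, which is at most $\delta\,\mathbb E\langle\nabla F(x),v\rangle+\delta\varrho(1+H)$.

In each expression we may take $v$ at the start of the step, since this changes only terms of order $\delta^2$. The terms linear in $v$ then cancel by (2.3). With (4.3) we obtain
$$H(t+\delta)+8\delta\mathsf D(t)\le H(t)+\delta\Big(\frac{CJ^2\eta}RH(t)+\frac{CJ\Delta_0}R+\varrho(1+H(t))\Big).$$
Within a step, $H$ rises by at most $\varrho(1+H)$. By (4.1) and Grönwall's inequality,
$$\sup_{t\le\tau}H(t)\ \vee\ \sum_{\text{steps}}\delta\mathsf D\ \le\ \bar H:=1.01H_0+CJ\tau\Delta_0/R+\varrho.\tag{4.4}$$

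*Step 3: the Wasserstein balance.* Put $r_\ell=h_\ell\rho_\ell$ and $q=x/\theta-\sum_\ell r_\ell$. We apply Lemma 4.6 on each flow interval, with
$$X=(q,r_1,\dots,r_J),\qquad V=(p,w_1,\dots,w_J),\qquad U(X)=F(x)+\sum_\ell\frac{\|r_\ell\|^2}{2h_\ell^2}.$$
Let $\xi_x=\theta(\xi_q+\sum_\ell\xi_{r_\ell})$, so that $x-\xi_x\sim\pi_F$. Put $\mathcal F(t)=\mathbb EF(x_t)-\mathbb E_{\pi_F}F$.

Along the flow, $\ddot q=0$ and $\ddot r_\ell=-r_\ell/h_\ell^2+\omega_\ell z_\ell$. We have
$$-\langle\xi_{r_\ell},r_\ell\rangle+\tfrac12\|r_\ell\|^2-\tfrac12\|r_\ell-\xi_{r_\ell}\|^2=-\tfrac12\|\xi_{r_\ell}\|^2,$$
$$\omega_\ell\,\mathbb E\langle\xi_{r_\ell},z_\ell\rangle\le\frac{\mathbb E\|\xi_{r_\ell}\|^2}{2h_\ell^2}+\frac12\mathbb E\big\|\mathbb E[z_\ell\mid X]\big\|^2.$$
By the chain rule and (F1), both $H_{V|X}$ and $\frac12\sum_\ell\mathbb E\|\mathbb E[z_\ell\mid X]\|^2$ are at most $H-H_X$. The integrand in Lemma 4.6 is therefore at most
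$$\mathcal F+3H-4H_X.\tag{4.5}$$

Velocity updates fix $X$ and $\xi$. By (2.3) and Lemma 4.5, the updates of one step change $\mathcal I$ by
$$-\delta\,\mathbb E\langle\xi_x,\nabla F(x)\rangle+\delta\,\mathbb E[\vartheta\langle\xi_x,u_i\rangle].$$
Strong convexity gives $\mathbb E\langle\xi_x,\nabla F(x)\rangle\ge\mathcal F+\frac\alpha2\mathbb E\|\xi_x\|^2$. Since $i$ is drawn independently, Lemma 4.4 gives $\mathbb E\langle\xi_x,u_i\rangle^2\le4J^2\Theta\,\mathbb E\|\xi_x\|^2$. Also $\mathbb E\vartheta^2\le C\mathsf D/R+\varrho$. By the Cauchy–Schwarz and Young inequalities, the change in $\mathcal I$ is at most
$$-\delta\mathcal F+\frac{CJ^2\Theta}{\alpha R}\,\delta\mathsf D+\delta\varrho.\tag{4.6}$$

Initially $\mathcal I=0$, because $V$ is fresh. The quantity $\delta|\mathcal F|$ and the variation of $\mathcal F$ within a step are both at most $\varrho(1+\bar H)$. So the $\mathcal F$ terms in (4.5) and (4.6) cancel up to such an error, and
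$$\mathcal I(t)\le\int_0^t(3\bar H-4H_X)\,\mathrm dt'+\frac{CJ^2\Theta}{\alpha R}\bar H+\varrho(1+\bar H).$$

*Step 4: averaging over the stopping time.* Insert this into $0\le W(\tau)=W(0)+\int_0^\tau\mathcal I\,\mathrm dt$ and multiply by $2/\tau^2$. Using $\alpha\tau^2\ge1$ and (4.1), we get
$$4\,\mathbb EH_X(t_*)\le3\bar H+\frac{2W(0)}{\tau^2}+\frac C\iota\bar H+\varrho(1+\bar H).$$
Coupling the initial $x$ optimally and sharing $P$ gives $W(0)\le H_0/(\alpha\theta^2)$. Hence $2W(0)/\tau^2\le H_0/50$. Finally, convexity and data processing give $\mathrm{KL}(x'\|\pi_F)\le\mathbb EH_X(t_*)$. The claim follows from (4.4). □

*Proof of Theorem 3.3.* **Reference points.** Fix $y$ and consider the ideal $\mathrm{Ref}(y)$. Put $\mathsf w_j=m^{-1}\mathcal W_2^2(\mathbf x_j,(\pi^y)^{\otimes m})$. By (F1),
$$\mathrm{KL}(N(y,\eta I)\|\pi^y)\le\eta(\|\nabla f(y)\|^2+\eta d),$$
and $\mathsf w_0$ is at most $2\eta$ times this bound.

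Condition on $\mathbf x_{j-1}$ and apply Proposition 4.7 to the $5\iota$ rounds, with $\Delta_0=\Delta(y,\mathbf x_{j-1})$. Note that $0.8^{5\iota}\le e^{-\iota}$. The $m$ outputs are conditionally independent, so (F1), Lemma 4.3 and (4.1) give
$$\mathsf w_j\le\frac{C\eta J\tau}R\,\mathbb E\Delta(y,\mathbf x_{j-1})+\varrho(1+\|\nabla f(y)\|^2)\le\frac C\iota\,\mathsf w_{j-1}+\varrho(1+\|\nabla f(y)\|^2).$$
After $\iota$ stages, $\mathsf w_\iota\le\varrho(1+\|\nabla f(y)\|^2)$.

**Accuracy.** In global mode, Lemma 4.3 now gives
$$\mathbb E\Delta(y_1,\mathbf x)\le\varrho(1+\mathbb E\|\nabla f(y_1)\|^2)\le\varrho(1+H).$$
So Proposition 4.7 applies with $\Delta_0=0$. The initial divergence is at most $\kappa(\|\nabla f(x_0)\|^2+4d)$ by (F1). After $5\iota$ ideal rounds it is at most $\varrho(1+\|\nabla f(x_0)\|^2)$.

By Pinsker's inequality, the actual result before projection is within total variation $\epsilon'=\varrho+\varrho^{1/2}(1+\|\nabla f(x_0)\|)$ of $\pi$.

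The minimizer $x^*$ of $f$ satisfies $\|x^*-x_0\|\le\kappa\|\nabla f(x_0)\|$ and $\mathbb E_\pi\|x-x^*\|^2\le\kappa d$. By (F1), the final projection changes $\pi$ by at most $\varrho$ in both $\mathrm{TV}$ and $\mathcal W_2^2$. Two laws on a ball of radius $r$ at total variation distance $\epsilon'$ satisfy $\mathcal W_2\le2r\sqrt{\epsilon'}$. Both accuracy claims follow once $C_0$ is large enough.

**Cost.** Apart from calls to $\mathrm{Ref}$, an epoch uses gradients in three ways.

- The vector $\nabla f(y_1)$ and the features cost at most $n(1+mJ)$.
- The pilots contain at most $C\sum_\ell2^\ell\iota^2(1+4^{-\ell}n\iota)\le Cn\iota^3$ indices, because $2^J\le4\sqrt n$.
- The velocity updates use at most $Rh_1\le\iota^4\Lambda^2n$ indices in expectation.

Each index costs at most $(m+1)(J+1)$ gradients, so an epoch costs at most $nB^2\iota^C$.

Since $h_1\ge\theta\sqrt\eta/5$, a round has at most $CJ/\sqrt{\alpha\eta}$ epochs. A call to $\mathrm{Ref}$ runs $5\iota^2m$ local rounds, in which $\alpha\eta=1$. It therefore costs at most $nB^3\iota^C$. The total is at most $nB^3\iota^C\sqrt{\kappa/\eta}$, and
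$$n\sqrt{\kappa/\eta}=n\vee\kappa^{2/3}n^{1/3}(n+d)^{1/3}.$$
This proves (3.1). Taking $k$ of order $\sqrt{\log d/\log\log d}$ in (2.1) gives the stated bound on $B$. □

## 5 CONCLUSIONS

Regressing component gradients on their values at nearby equilibrium points removes the polynomial dimension factor from variance-reduced sampling when $d\le n$. The resulting sampler has high accuracy, starts cold, and is sublinear in $\kappa$. We have not shown that the exponent $2/3$ is optimal. A natural next question is whether $(n\kappa)^{2/3}$ can be lowered to $n^{3/4}\sqrt\kappa$, the corresponding rate in optimization with nonconvex components.

## A PROOFS OF THE TECHNICAL LEMMAS

### A.1 Proof of Lemma 4.1

Write (2.2) as $\dot P=A(t)P$. The matrix $A$ is skew-symmetric and block diagonal over levels. Let $a_\ell$ be $a$ with the levels above $\ell$ set to zero, and let $\mathbf e$ denote coordinate vectors.

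We use induction on $\ell$. On a level-$\ell$ window starting at $t_0$, solve
$$\dot{\tilde b}=A\tilde b+a_\ell,\qquad\tilde b(t_0)=(4h_\ell/\theta)\,\mathbf e_{z_\ell}.$$
The solution involves only $p$ and the levels up to $\ell$. We determine $\omega_\ell$ from
$$(\ell+1)\theta+\sum_{j\le\ell}\big(\omega_j\tilde b_{z_j}-\tilde b_{\rho_j}/h_j\big)=0.\tag{A.1}$$
The left side equals $\theta^{-1}\frac{\mathrm d}{\mathrm dt}\langle a_\ell,\tilde b\rangle$. Hence $\langle a_\ell,\tilde b\rangle=0$ throughout, and so $\|\tilde b\|=4h_\ell/\theta$ is constant.

As long as $|\omega_\ell|\le1/h_\ell$, we have $\|\dot{\tilde b}\|\le4\sqrt2/\theta+1\le8/\theta$. Within the window this gives $\|\tilde b-\tilde b(t_0)\|\le0.4h_\ell/\theta$, so $\tilde b_{z_\ell}\ge3.6h_\ell/\theta$. The terms of (A.1) other than $\omega_\ell\tilde b_{z_\ell}$ have total size at most
$$\frac1\theta+\frac{0.4h_\ell}\theta\Big(2\sum_{j\le\ell}h_j^{-2}\Big)^{1/2}\le\frac{1.7}\theta.$$
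Therefore $|\omega_\ell|\le1/(2h_\ell)$, and the solution extends over the whole window.

Set $b_\ell=\tilde b+\theta\sum_{j>\ell}h_j\mathbf e_{\rho_j}$. Since $A\mathbf e_{\rho_j}=-\mathbf e_{w_j}/h_j$, we have $\dot b_\ell=Ab_\ell+a$ and $\langle a,b_\ell\rangle=0$. It follows that $\frac{\mathrm d}{\mathrm dt}(b_\ell\cdot P)=v$, so $y_\ell$ is conserved. It also follows that $\frac{\mathrm d}{\mathrm dt}\langle b_k,b_\ell\rangle=0$.

For $k\le\ell$, evaluating at the start of the level-$\ell$ window gives $\langle b_k,b_\ell\rangle=\Gamma_{k\ell}$. Finally, $\Gamma_{\ell\ell}\le4^{1-\ell}\Gamma_{11}$. □

### A.2 Proof of Lemma 4.2

Let $Z_t$ be a Brownian motion. Write $X=X(Z_1)$, $s=1-t$ and $Z_1=Z_t+\sqrt s\,z$, and let $\mathbb E_t$ condition on $Z_t$. The martingale $K_t=\mathbb E_t[X^\top X]$ satisfies $\mathrm dK_t=\sum_lS_l\,\mathrm dZ_t^l$, where
$$S_l=N_l+N_l^\top=s^{-1/2}\,\mathbb E_t[z_lX^\top X],\qquad N_l=\mathbb E_t[X^\top\partial_lX].$$
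Let $\lambda_i,\mathbf v_i$ be the eigenvalues and eigenvectors of $K_t$, and take matrix entries in this basis. We bound $S_l$ in two ways.

*First bound.* Jensen's inequality and the derivative assumption give
$$\sum_{l,j}(N_l)_{ij}^2\le\mathbb E_t\sum_l\|\partial_lX^\top X\mathbf v_i\|^2\le\lambda_i.\tag{A.2}$$

*Second bound.* Take vectors $b_l\in\mathrm{span}\{\mathbf v_i:\lambda_i\le\lambda\}$ with $\sum_l\|b_l\|^2=1$. After rotating $\mathbb R^N$, we may write $b_l=\sigma_l\hat b_l$, where the $\hat b_l$ with $\sigma_l\ne0$ are orthonormal. The sums in the next display run over these indices.

The isometry formula for the Gaussian divergence gives
$$\mathbb E_t\Big\|\sum_l\big(z_lXb_l-\sqrt s\,\partial_lXb_l\big)\Big\|^2=\sum_lb_l^\top K_tb_l+s\,\mathbb E_t\sum_{l,l'}\sigma_l\sigma_{l'}\langle\partial_{l'}X\hat b_l,\partial_lX\hat b_{l'}\rangle.$$
The double sum is at most $\sum_{l,l'}\sigma_{l'}^2\|\partial_{l'}X\hat b_l\|^2\le\sum_{l'}\sigma_{l'}^2\|\partial_{l'}X\|_F^2\le1$. The derivative assumption also gives $\|\sum_l\partial_lXb_l\|\le1$. Hence
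$$\Big(\mathbb E_t\Big\|\sum_lz_lXb_l\Big\|^2\Big)^{1/2}\le\sqrt\lambda+2\sqrt s.$$
Now $\sum_lb_l^\top S_l\mathbf v_j=s^{-1/2}\mathbb E_t\langle\sum_lz_lXb_l,X\mathbf v_j\rangle$. Apply Cauchy–Schwarz and maximize over $(b_l)$ to get
$$\sum_l\sum_{i:\lambda_i\le\lambda}(S_l)_{ij}^2\le\lambda_j(2\lambda/s+8).\tag{A.3}$$

*Trace powers.* Fix an integer $k\ge2$ and put $\mathsf m_k(t)=\mathbb E\operatorname{tr}K_t^k$. Itô's formula gives
$$\mathsf m_k'\le k^2\,\mathbb E\sum_{i,j:\lambda_i\le\lambda_j}\lambda_j^{k-2}\sum_l(S_l)_{ij}^2.$$
By (A.3), the pairs with $\lambda_i\le\lambda_j/k^2$ contribute at most $2\operatorname{tr}K_t^k/(k^2s)+8\operatorname{tr}K_t^{k-1}$ to the sum. For the other pairs, use $(S_l)_{ij}^2\le2(N_l)_{ij}^2+2(N_l)_{ji}^2$ and (A.2). They contribute at most $(2k^{2k-4}+2)\operatorname{tr}K_t^{k-1}$. Therefore
$$\mathsf m_k'\le2\mathsf m_k/s+12k^{2k-2}\,\mathsf m_{k-1}.$$

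The quantity $\mathsf m_1=\mathbb E\|X\|_F^2$ is constant, and we may assume that it is positive. It is at most $2d$, since $\|\mathbb EX\|\le1$ and the Gaussian Poincaré inequality bounds the total variance by $d$.

Let $\mathsf x=(\mathsf m_k/\mathsf m_1)^{1/(k-1)}$. Then $\mathsf x(0)\le1$, and Hölder's inequality gives $\mathsf m_{k-1}/\mathsf m_1\le\mathsf x^{k-2}$. So
$$\mathsf x'\le\frac{2\mathsf x}{(k-1)s}+12k^{2k-2}.$$
At $t=1-1/d$ this yields $\mathsf x\le4d^{4/k}k^{2k}$, and hence $\mathbb E\|K_t\|\le\mathsf m_k^{1/k}\le6d^{5/k}k^{2k}$.

At that time, $\|\mathbb E_tX\|^2\le\|K_t\|$, and the Poincaré inequality gives $\mathbb E\|X-\mathbb E_tX\|_F^2\le sd=1$. Thus $\mathbb E\|X\|^2\le14d^{5/k}k^{2k}$. □

### A.3 Proof of Lemma 4.3

By Gaussian conditioning, a template of $x'$ has the form
$$y_\ell=\beta_\ell x'+(1-\beta_\ell)y+\chi_\ell.\tag{A.4}$$
Here $\beta_\ell=1$ in local mode and $\beta_\ell=1-\Gamma_{1\ell}/\eta\in[0,1]$ in global mode. The vector $(\chi_\ell)$ is centered Gaussian and independent of $x'$, with $\mathrm{Cov}(\chi_\ell)\preceq\eta I$.

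If $x'\sim\pi^y$, then by (F1) each $y_\ell$ is a $\sqrt{2\eta}$-Lipschitz function of one standard Gaussian vector. Each $\bar g_{\ell i}$ is then $3\sqrt\eta$-Lipschitz, which is the first claim.

Suppose first that $\mathbf x\sim(\pi^y)^{\otimes m}$. Fix $\ell$ and drop it from the notation. Put $\bar K=\mathbb EG^\top G+\nu^2I$ and $X=G\bar K^{-1/2}$. Since $\nu\ge3\sqrt\eta$, the matrix $X$ is 1-Lipschitz in Frobenius norm. With $\mathrm D\bar g_i$ the Jacobian,
$$\sum_l\partial_lX\,\partial_lX^\top\preceq\nu^{-2}\,\mathbb E_i[\mathrm D\bar g_i\,\mathrm D\bar g_i^\top]\preceq I.$$
Also $\mathbb EX^\top X\preceq I$. By Lemma 4.2 and Gaussian concentration, $\|X\|^2\le6B\iota$ except with probability $e^{-\iota}$.

We have $\Phi^\top\Phi=m^{-1}\sum_jG^{j\top}G^j$ for independent copies $G^j$ of $G$. The matrices $\bar K^{-1/2}(G^{j\top}G^j+\nu^2I)\bar K^{-1/2}$ have mean $I$. Replace each of them by zero when $\|G^j\bar K^{-1/2}\|^2>6B\iota$. This bounds their norms by $\Lambda^2$, and it changes their means by at most $\varrho$, because $\|X\|\le D_\ell/\nu$.

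By (F3), except with probability $\varrho$,
$$G^\top G\preceq6B\iota\,\bar K\preceq\Lambda^2\widehat K,\qquad\widehat K:=\Phi^\top\Phi+\nu^2I.$$
On this event, put $\mathsf C=G\widehat K^{-1}\Phi^\top$ and $Y=\nu^2G\widehat K^{-1}$. Then $G=\mathsf C\Phi+Y$, with $\|\mathsf C\|\le\Lambda$ and $\|Y\|\le\Lambda\nu$, so $\mathcal E_\ell=0$. Since $\mathcal E_\ell\le D_\ell$ always, we get $\mathbb E\,\mathcal E_\ell^2\le\varrho$.

For general $\mathbf x$, couple it optimally to $\mathbf x'\sim(\pi^y)^{\otimes m}$, and use the same Gaussians in (A.4). Then $\|\Phi-\Phi'\|_F\le2\|\mathbf x-\mathbf x'\|/\sqrt m$. The function $\mathcal E_\ell$ is $\Lambda$-Lipschitz in $\Phi$. Squaring and summing over $\ell$ finishes the proof. □

### A.4 Proof of Lemma 4.4

The matrices $\Sigma^{-1/2}(\zeta_i\zeta_i^\top+\nu^2I)\Sigma^{-1/2}$ have mean $I$ and norm at most $1+2D_\ell^2/\nu^2$. So (F3) gives the probability bound.

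For a good pilot, the second moment matrix of $\bar g_{\ell i}-\mathsf C_\ell\varphi_{\ell i}$ is at most $2\widehat\Sigma(\mathsf C_\ell)$. Hence $\mathbb E_iu_{\ell i}u_{\ell i}^\top\preceq4\Theta I$. The same holds at level $J+1$, because $D_{J+1}^2\le64\eta d\iota/n\le\Theta$. Cauchy–Schwarz over the $J$ levels gives the first inequality.

Write $G_\ell-\mathsf C_*\Phi_\ell=Y+E$ with $\|\mathsf C_*\|\le\Lambda$, $\|Y\|\le\Lambda\nu$ and $\|E\|_F=\mathcal E_\ell$. Then
$$\widehat\Sigma(\mathsf C_*)\preceq2(Y+E)(Y+E)^\top+2\nu^2(1+\Lambda^2)I\preceq4EE^\top+\Theta I.$$
By minimality, $\operatorname{tr}(\widehat\Sigma(\mathsf C_\ell)-\Theta I)_+\le4\mathcal E_\ell^2$. An eigenvalue $\lambda>2\Theta$ satisfies $\lambda\le2(\lambda-\Theta)$. Therefore
$$\mathbb E_i\|\mathsf Q_\ell(\bar g_{\ell i}-\mathsf C_\ell\varphi_{\ell i})\|^2\le2\operatorname{tr}\big(\mathsf Q_\ell\widehat\Sigma(\mathsf C_\ell)\big)\le16\,\mathcal E_\ell^2.$$
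Smoothness gives $\|g_{\ell i}-\bar g_{\ell i}\|\le(\|y_\ell-y_{\ell-1}\|-D_\ell)_+$. Cauchy–Schwarz now gives the second inequality. □

### A.5 Proof of Lemma 4.5

Write $\psi=\psi_\lambda$ and $\mathbb 1_*=\mathbb 1(|s|>1/(2\lambda))$.

*Entropy.* The correction kernel maps $\gamma$ to $(1+\beta\psi)\gamma$. With probability $16\beta\lambda^2$ it forgets its input. Joint convexity of KL and data processing give
$$\mathrm{KL}\big(s'\,\|\,(1+\beta\psi)\gamma\big)\le(1-16\beta\lambda^2)\mathcal D.$$
Since $|\psi|\le1/2$ and $\mathbb P(s'\ne s)\le2\beta$, it follows that
$$\mathrm{KL}(s'\|\gamma)\le(1-16\beta\lambda^2)\mathcal D+\beta\,\mathbb E\psi(s)+2\beta^2.$$
Now $\psi(s)\le-\lambda s+2\lambda^2s^2\mathbb 1_*$. By (F2),
$$\tfrac14\mathbb E[s^2\mathbb 1_*]\le\mathcal D+\int\mathbb 1_*e^{s^2/4}\gamma\le\mathcal D+3e^{-\iota}.$$
Together these prove the first claim.

*Mean.* Define $\varpi(s)=-(\lambda\gamma(s))^{-1}\int_s^\infty\psi\gamma$. This function is even and takes values in $[0,1]$. Moreover,
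$$1-\varpi(s)=\frac1{\gamma(s)}\int_{|s|}^\infty\Big(r-\frac1{2\lambda}\Big)_+\gamma(r)\,\mathrm dr\le\frac{\lambda}{2\gamma(s)}\int_{|s|}^\infty r^2\gamma(r)\,\mathrm dr\le\frac\lambda2(|s|+2).$$
The densities $(1+t\psi)\gamma$, $t\in[0,1]$, solve the continuity equation with velocity $-\lambda\varpi/(1+t\psi)$. The time-one flow is increasing, so it equals $\mathsf T_\lambda$. The velocity has size at most $2\lambda$ and differs from $-\lambda$ by at most $3\lambda^2(1+|s|)$. Hence
$$\Psi(s):=\mathsf T_\lambda(s)-s+\lambda-16\lambda^2s\qquad\text{satisfies}\qquad|\Psi(s)|\le C\lambda^2(1+|s|).$$

Under $\gamma$, the function $\Psi$ is therefore sub-Gaussian with scale $C\lambda^2$. Its mean is $\int s(\psi+\lambda s)\gamma\in[0,C\lambda e^{-\iota}]$. Applying (F2) to multiples of $\Psi$ gives
$$|\mathbb E\Psi(s)|\le C\lambda^2\sqrt{\mathcal D}+C\lambda e^{-\iota}.$$
Since $\mathbb E[s'-s]=\beta(-\lambda+\mathbb E\Psi(s))$, the second claim follows. □

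### A.6 Proof of Lemma 4.6

For some finite constant $C'$ and all $t,t'\in[t_1,t_2]$,
$$W(t')\le\tfrac12\mathbb E\|X_{t'}-Y_t\|^2\le W(t)+(t'-t)\mathcal I(t)+C'(t'-t)^2.$$
So $W(t)-C't^2$ is concave, with supergradient $\mathcal I(t)-2C't$. This proves the formula for $W$, and it shows that $\mathcal I(t_2)-\mathcal I(t_1)\le\int\mathcal I'$. It remains to bound $\mathcal I'(t)$ at an interior point where it exists.

Let $Y_t=\nabla\phi(X_t)$, and put $\mathcal G(x,y)=\phi(x)+\phi^*(y)-\langle x,y\rangle\ge0$. Because $Y_{t-h}$ and $Y_t$ have the same law,
$$\begin{aligned}\mathbb E\,\mathcal G(X_t,Y_{t-h})&=\tfrac12\mathbb E\|X_t-Y_{t-h}\|^2-W(t)\\&=\tfrac{h^2}2\Big(\mathbb E\|V_t\|^2+\mathbb E\langle\xi_{t-h},\ddot X_t\rangle-\mathcal I'(t)\Big)+o(h^2).\end{aligned}\tag{A.5}$$
In particular the left side tends to zero. Since $\phi$ is almost surely differentiable at $X_t$, this forces $Y_{t-h}\to Y_t$ in probability. Equality of laws upgrades the convergence to $L^2$. We may therefore replace $\xi_{t-h}$ by $\xi_t$ in (A.5).

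We claim that
$$\liminf_{h\downarrow0}\,2h^{-2}\,\mathbb E\,\mathcal G(X_t,Y_{t-h})\ge\mathbb E\operatorname{tr}\big(\nabla^2\phi(X_t)\,\mathrm{Cov}(V_t\mid X_t)\big).\tag{A.6}$$
The joint densities $\sigma_{t-h}$ of $(X,V,Z)$ converge to $\sigma_t$ in $L^1$, because they are its images under linear maps that tend to the identity. Every sequence $h\to0$ thus has a subsequence along which $\sigma_{t-h}(x,\cdot)\to\sigma_t(x,\cdot)$ in $L^1$ for almost every $x$.

Fix such an $x$ at which $\phi$ has a second-order expansion. Let $\mathbb E'$ condition on $X_{t-h}=x$ and on $\|(V_{t-h},Z_{t-h})\|\le r$. Under this conditioning $Y_{t-h}$ is constant, and $X_t=x+hV_{t-h}+o(h)$ uniformly. Hence
$$\mathbb E'\mathcal G(X_t,Y_{t-h})\ge\mathbb E'\phi(X_t)-\phi(\mathbb E'X_t)=\tfrac{h^2}2\operatorname{tr}\big(\nabla^2\phi(x)\,\mathrm{Cov}'(V_{t-h})\big)+o(h^2).$$
The truncated masses and covariances converge to those at time $t$. Fatou's lemma in $x$, followed by $r\to\infty$, proves (A.6).

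Write $\Omega=\mathrm{Cov}(V\mid X)$, and let $N$ be the dimension of $X$. The inequality $z\ge1+\log z$, applied to eigenvalues, gives
$$\operatorname{tr}(\nabla^2\phi\,\Omega)\ge N+\log\det\nabla^2\phi+\log\det\Omega.$$
Gaussians maximize entropy for a given covariance, so
$$\mathbb E\|V\|^2-N-\mathbb E\log\det\Omega\le2H_{V|X}.$$
Finally, (F4) gives
$$\mathbb E\log\det\nabla^2\phi=H_X-\mathbb E[U(X)-U(Y)].$$
Combining these three relations with (A.5) and (A.6) bounds $\mathcal I'(t)$ by the stated integrand. □
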